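\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathds 1}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\BSAA}{\pi^{\mathrm{BSAA}}}
\newcommand{\KM}{\pi^{\mathrm{KM}}}
\newcommand{\KMF}{\hat F_{\mathrm{KM}}}
\newcommand{\bth}{\bm\theta}

\title{Why Do Finitely Many Numbers Suffice?\\
A Short Proof of the Regret Reduction for the Censored Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

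\begin{document}
\maketitle

\begin{abstract}
We revisit the offline newsvendor problem with censored demand. Kumar and
Mouchtaki (2026) showed that the worst-case regret of every piecewise-separable
policy is the value of an optimization problem in $3K+1$ variables, where $K$
counts the distinct historical inventory levels. We give a short,
self-contained proof of this theorem. It rests on one identity: under any demand
distribution, expected regret is exactly an average of feasible values of the
finite-dimensional objective. Both inequalities in the theorem are read off from
this identity. The proof covers randomized policies and inventories at the ends
of the demand range, and it needs no continuity assumption. We also shorten the
two main applications, to the sales-as-demand heuristic and to the
Kaplan--Meier policy.
\end{abstract}

\section{Introduction}

A newsvendor commits to a stock level before seeing demand, and pays for every
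unit left over and every unit short. A retailer who learns this decision from its
own records faces a further obstacle. On days when the shelf emptied, the records
show how much was stocked and not how much was wanted. The quality of an ordering
rule therefore depends on the past inventories as well as on the unknown demand
distribution.

A natural way to grade such a rule is by its largest expected regret over all
demand distributions on a bounded interval. This is an optimization problem over
distribution functions, and it is not convex in general. \citet{KM26} proved that
for a wide class of rules, which they call piecewise-separable, it has the same
value as an explicit finite-dimensional problem. This reduction, their Theorem~1,
underlies both their evaluation of existing policies and their design of new ones.

Their proof starts from an integral formula for regret and then treats the two
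inequalities by different arguments: a decomposition into nested suprema for one,
and an approximation with an error estimate for the other. The purpose of this
paper is to replace both arguments with a single exact identity.

\subsection{Main Contributions}

\noindent\textbf{A short proof of the general reduction.}
The historical inventories cut the demand range into $K+1$ intervals. Mark the
point a fraction $t$ of the way through each interval, using the same $t$ for all
of them. Reading the demand CDF at these marks, and at and just before the
inventories, gives a feasible point of the finite-dimensional problem.
\begin{quote}
\emph{Expected regret is the average over $t\in(0,1)$ of the finite-dimensional
objective at this point.}
\end{quote}
An average cannot exceed a supremum, which is one inequality. Any feasible point
can be made to occur for all but an arbitrarily small fraction of the values of
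$t$, which is the other. The complete proof is Appendix~\ref{app:general}, and it
uses no outside result beyond Fubini's theorem.

Table~\ref{tab:comparison} shows what is saved. We keep two ingredients of the
original proof: the integral formula for regret, which we rederive, and
essentially the same nearly worst-case distributions. What disappears is the
analysis that links each of them to the finite-dimensional problem.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
\hline
Step & \citet{KM26} & This paper\\
\hline
Upper bound & Fix the CDF values at the inventories, split the inner supremum by
interval, bound each integrand, and recombine the suprema
& The identity: an average is at most a supremum\\[0.4em]
Lower bound & Isolate an exceptional set in each interval, bound the integrands
uniformly, and add up the errors
& The identity: discard a nonnegative part\\[0.4em]
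Inventory $0$ or $1$ & Left to the reader & Covered by the same proof\\
\hline
\end{tabular}
\caption{The two proofs of the general reduction.}
\label{tab:comparison}
\end{table}

\medskip
\noindent\textbf{Shorter analyses of two standard policies.}
We also reprove Theorems~2 and~3 of \citet{KM26}. Neither is needed for the
general reduction. For the sales-as-demand heuristic, their argument uses
log-concavity, monotonicity of maximizers, and a compactness argument for unimodal
functions. We use one inequality between products. For the Kaplan--Meier policy,
they compute the weight of each observation and then apply a coupling and a
Lipschitz estimate. We only locate the censored observations in the sorted sample
and sum over finitely many outcomes.

\subsection{Related Literature}

Exact finite-sample analysis of the data-driven newsvendor goes back to
\citet{BM23}, who treat uncensored samples and reduce the worst case for mixtures
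of order statistics to Bernoulli demand. \citet{BMM23} introduce separable
policies in a contextual model, and their Lemma~2 is the integral formula for
regret that \citet{KM26} adapt. Behind it is the representation of the quantile
loss as a mixture of threshold losses; see \citet{EGJK16}. Recently,
\citet{BR26} obtained a Bernoulli reduction for a risk-averse criterion with
uncensored data, by discretizing demand and removing support points through
convexity. Our argument requires no discretization.

The closest work is \citet{KM26}. The model, the class of piecewise-separable
policies, and the statements of all three theorems below are theirs, and our
contribution lies in the proofs. We know of no other proof of their reduction.

Finally, the devices we use are familiar in other settings. Moving all coordinates
with one uniform random variable, so that an objective value becomes an average
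over simpler feasible points, is the idea of dependent randomized rounding
\citep{BTV99}. Our product inequality is an instance of the fact that the
likelihood ratio order implies the hazard rate and reversed hazard rate orders
\citep{SS07}. We apply it by merging adjacent blocks, in the spirit of
\citet{ABERS55}. We prove everything we need from these sources.

\section{Model}\label{sec:model}

\paragraph{Notation.}
We identify a distribution with its right-continuous CDF $F$, write $F(y^-)$ for
left limits, and apply $F$ to vectors entry by entry. The distributions on $[0,1]$
form the set $\Delta([0,1])$, and $y_+=\max\{y,0\}$.

\medskip
We work in the model of \citet{KM26}. Demand $D$ has an unknown distribution
$F\in\Delta([0,1])$, and an order $a\in[0,1]$ costs
\[
c(a,D)=c_o(a-D)_++c_u(D-a)_+,\qquad c_o,c_u>0.
\]
We choose units so that $c_o+c_u=1$ and write $q=c_u$. In other units, every
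regret below is multiplied by $c_o+c_u$. Set
\[
c(a,F)=\E_{D\sim F}[c(a,D)],\qquad
\opt(F)=\min_{a\in[0,1]}c(a,F),\qquad
R(a,F)=c(a,F)-\opt(F).
\]

The historical inventories $\bm x=(x_1,\ldots,x_K)$ are fixed, with
$0\le x_1<\cdots<x_K\le1$. Put $x_0=0$, $x_{K+1}=1$, and
$\ell_k=x_{k+1}-x_k$ for $0\le k\le K$. Inventory $x_k$ was used $n_k$ times, and
the $n=\sum_kn_k$ historical demands $D_i^{(k)}$ are independent draws from $F$.
For each of them, the decision-maker sees the sale $\min\{D_i^{(k)},x_k\}$ and
whether the observation is \emph{censored}, meaning $D_i^{(k)}>x_k$.

A \emph{policy} $\pi$ is a measurable, possibly randomized, rule that turns these
data into an order $A\in[0,1]$. We write $\Prob_F$ and $\E_F$ for probability and
expectation over the data and the randomization. The expected regret and the
worst-case regret are
\[
\rho(F)=\E_F[R(A,F)],\qquad
\reg(\pi\mid\bm x)=\sup_{F\in\Delta([0,1])}\rho(F).
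\]

Two policies will serve as applications. Sort the sales as $Y_1\le\cdots\le Y_n$,
with censored observations last within each tie.

\medskip
\noindent\textbf{Biased Sample Average Approximation (BSAA).}
The policy $\BSAA$ takes sales for demands and orders $Y_{\lceil qn\rceil}$.

\medskip
\noindent\textbf{The Kaplan--Meier Policy (KM).}
The policy $\KM$ orders the smallest $z\in[0,1]$ with $\KMF(z)\ge q$. Here $\KMF$
is the estimator of \citet{KM58}, given by $\KMF(1)=1$ and
\begin{equation}\label{eq:km}
\KMF(z)=1-\prod_{\substack{i:\ Y_i\le z\\ Y_i\text{ uncensored}}}
\frac{n-i}{n-i+1},\qquad 0\le z<1.
\end{equation}

\section{Worst-Case Regret by Averaging}\label{sec:main}

In this section, we (i) recall the policy class and its finite-dimensional
problem, (ii) express expected regret as an average of values of that problem, and
(iii) deduce the reduction. We then specialize it to BSAA.

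\subsection{General Reduction}\label{sec:general}

\begin{definition}[Piecewise-separable policy; \citealp{KM26}]\label{def:ps}
A policy is \emph{piecewise-separable} if there are functions
$P_0,\ldots,P_K:[0,1]^K\times[0,1]^K\times[0,1]\to[0,1]$ such that
\[
\Prob_F(A\le z)=P_k\big(F(\bm x^-),F(\bm x),F(z)\big)
\]
for all $F\in\Delta([0,1])$, all $0\le k\le K$, and all $z\in[x_k,x_{k+1})$.
\end{definition}

The original definition also asks that each $P_k$ be continuous. We omit this
requirement because it plays no role in the reduction.

The finite-dimensional problem is the following. Its feasible set $\Theta$
consists of the chains $\bth$ of $3K+1$ numbers
\[
0\le f_0^+\le f_1^-\le f_1\le f_1^+\le\cdots\le f_K^-\le f_K\le f_K^+\le1,
\]
with $f_1^-=0$ if $x_1=0$ and $f_K=1$ if $x_K=1$. Writing
$\bm f^-=(f_k^-)_{k=1}^K$ and $\bm f=(f_k)_{k=1}^K$, its objective is
\[
G(\bth)=\sum_{k=0}^K\ell_k\,\Psi_k(\bm f^-,\bm f,f_k^+),
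\]
where, with $P_k$ evaluated at $(\bm f^-,\bm f,v)$,
\begin{equation}\label{eq:psi}
\Psi_k(\bm f^-,\bm f,v)=(1-P_k)(v-q)+(q-v)_+=(1-P_k)(v-q)_++P_k\,(q-v)_+.
\end{equation}
The last form shows that $G\ge0$.

To connect distributions with chains, let $z_k(t)=x_k+t\ell_k$ for $t\in(0,1)$.
The \emph{profile} of $F$ at $t$ is the chain $\bth_F(t)$ with entries
\[
f_k^-=F(x_k^-),\qquad f_k=F(x_k),\qquad f_k^+=F(z_k(t)).
\]
If $x_1=0$, we set $f_0^+=0$ instead; this entry then has weight $\ell_0=0$ in
$G$. Every profile lies in $\Theta$, because $F$ is nondecreasing with $F(0^-)=0$
and $F(1)=1$.

\begin{lemma}[Averaging identity]\label{lem:average}
For every piecewise-separable policy and every $F\in\Delta([0,1])$,
\[
\rho(F)=\int_0^1G\big(\bth_F(t)\big)\,dt.
\]
\end{lemma}

Lemma~\ref{lem:average} says that choosing a demand distribution amounts to playing
a mixed strategy in the finite-dimensional problem. Mixing cannot help a
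maximizer, and every pure strategy can be played with probability arbitrarily
close to one. These two observations give the main theorem.

\begin{theorem}[\citealp{KM26}, Theorem~1]\label{thm:main}
For every piecewise-separable policy,
\[
\reg(\pi\mid\bm x)=\sup_{\bth\in\Theta}G(\bth).
\]
\end{theorem}

The proof contains a single limit. It cannot in general be replaced by exhibiting
a worst-case distribution, because there may be none.

\begin{example}
Let $K=n=1$, $x_1=1/3$, and $q=1/2$. Order $1$ if the observation is censored and
$1/3$ otherwise. Then $P_0=0$ and $P_1=f_1$, so on $\Theta$ we have
$\Psi_0\le(f_1-\frac12)_+$ and $\Psi_1\le(1-f_1)/2$. Hence
$G\le\frac13\big[1-f_1+(f_1-\frac12)_+\big]\le\frac13$, and $G=\frac13$ exactly
when $f_1=0$ and $f_1^+=1$. By Lemma~\ref{lem:average}, a worst-case $F$ would have
$F(1/3)=0$ and $F(z)=1$ for almost every $z>1/3$. No right-continuous function
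does this.
\end{example}

\subsection{Application to Biased SAA}\label{sec:bsaa}

Let $\sigma_k=n_1+\cdots+n_k$, with $\sigma_0=0$, and let
$r_k=\lceil qn\rceil-\sigma_k$. For $z\in[x_k,x_{k+1})$, the $\sigma_k$ sales at
the first $k$ inventories never exceed $z$. Each other sale is at most $z$
independently with probability $F(z)$. Thus BSAA is piecewise-separable with
\[
P_k(v)=\Prob\big(\mathrm{Binomial}(n-\sigma_k,v)\ge r_k\big),
\]
as \citet{KM26} observe. These functions ignore $\bm f^-$ and $\bm f$, so we write
$\Psi_k(v)$ for \eqref{eq:psi}. Besides nonnegativity, we need only one property
of them.

\begin{lemma}\label{lem:product}
Let $0\le j<k\le K$, and let $u<v$ lie both in $[0,q]$ or both in $[q,1]$. For
BSAA,
\[
\Psi_j(u)\,\Psi_k(v)\le\Psi_j(v)\,\Psi_k(u).
\]
\end{lemma}

In particular, the adversary cannot strictly prefer the lower CDF level on an
earlier interval and the higher level on a later one. Two adjacent levels on the
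same side of $q$ can therefore be merged at no loss.

\begin{theorem}[\citealp{KM26}, Theorem~2]\label{thm:bsaa}
For all historical inventories and sample sizes,
\[
\reg(\BSAA\mid\bm x)=\max_{-1\le i\le K}\
\sup_{\substack{v\in[0,q]\\ w\in[q,1]}}
\left\{\sum_{k=0}^i\ell_k\Psi_k(v)+\sum_{k=i+1}^K\ell_k\Psi_k(w)\right\}.
\]
\end{theorem}

\section{Application to Censoring-Aware Policies}\label{sec:aware}

To apply Theorem~\ref{thm:main} to a more elaborate policy, it is enough to know
which comparisons decide whether its order is at most $z$. For each historical
demand $D$, consider the indicators
\begin{equation}\label{eq:bits}
\one\{D<x_j\}\quad\text{and}\quad\one\{D\le x_j\}\quad(1\le j\le K),
\qquad\one\{D\le z\}.
\end{equation}

\begin{proposition}\label{prop:comparison}
Suppose that for each $k$ there is a $[0,1]$-valued function $g_k$ on binary
arrays with the following property. For every demand history and every
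$z\in[x_k,x_{k+1})$, the probability of ordering at most $z$ given that history
is $g_k$ applied to the indicators \eqref{eq:bits} of the $n$ demands. Then the
policy is piecewise-separable. Each $P_k$ can be chosen continuous, and dependent
only on the CDF values that correspond to comparisons used by $g_k$.
\end{proposition}

The idea is the one that \citet{KM26} give informally after their Proposition~1:
the comparisons split the demand range into finitely many cells. Summing over the
cells yields a polynomial, so continuity needs no separate estimate.

For KM, the hypothesis can be checked directly from \eqref{eq:km}. The factors of
that product depend only on positions in the sorted sample, and the relevant
positions are found by counting comparisons.

\begin{theorem}[\citealp{KM26}, Theorem~3]\label{thm:km}
The KM policy is piecewise-separable with continuous functions $P_k$ that depend
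only on $f_1,\ldots,f_k$ and $v$. With the unused argument $\bm f^-$ suppressed,
\[
\reg(\KM\mid\bm x)=
\max_{0\le f_0^+\le f_1\le f_1^+\le\cdots\le f_K\le f_K^+\le1}\
\sum_{k=0}^K\ell_k\,\Psi_k(\bm f,f_k^+).
\]
\end{theorem}

\section{Conclusion}

We have shown that the reduction of \citet{KM26} follows from an identity that
holds for each demand distribution separately: expected regret is the mean of the
finite-dimensional objective over the profiles of that distribution. The identity
supplies both bounds and shows why the worst case need not be attained. The cost
function enters only through the threshold formula \eqref{eq:regret} below, so it
would be natural to try the same argument for other losses that are mixtures of
threshold losses.

\appendix

\section{Proofs of Results in Section~\ref{sec:general}}\label{app:general}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:average}}]
The piecewise linear function $c(\cdot,D)$ has right slope $\one\{D\le z\}-q$ at
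$z$. By Fubini's theorem,
\[
c(a,F)=c(0,F)+\int_0^1\one\{a>z\}\big(F(z)-q\big)\,dz.
\]
The integrand is at least $-(q-F(z))_+$. Equality holds for every $z$ when
$a=\min\{y:F(y)\ge q\}$, since then $a>z$ exactly when $F(z)<q$. Hence
\begin{equation}\label{eq:regret}
R(a,F)=\int_0^1\Big[\one\{a>z\}\big(F(z)-q\big)+\big(q-F(z)\big)_+\Big]dz.
\end{equation}
Put $a=A$ and take expectations under the integral, whose integrand is bounded. By
Definition~\ref{def:ps}, the integrand becomes $\Psi_k(F(\bm x^-),F(\bm x),F(z))$
on $[x_k,x_{k+1})$. Substituting $z=z_k(t)$ in each nonempty interval gives
\[
\rho(F)=\int_0^1\sum_{k=0}^K\ell_k\,
\Psi_k\big(F(\bm x^-),F(\bm x),F(z_k(t))\big)\,dt
=\int_0^1G\big(\bth_F(t)\big)\,dt.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Profiles lie in $\Theta$, so Lemma~\ref{lem:average} gives
$\rho(F)\le\sup_\Theta G$ for every $F$.

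Conversely, fix $\bth\in\Theta$ and $\epsilon\in(0,1/2)$. Let $F$ be the discrete
distribution with the following atoms, listed from left to right, and running
totals of mass:
\[
\begin{array}{l|cccccccccc}
\text{atom}&z_0(\epsilon)&z_0(1-\epsilon)&x_1&z_1(\epsilon)&z_1(1-\epsilon)&x_2
&\cdots&x_K&z_K(\epsilon)&z_K(1-\epsilon)\\ \hline
\text{total}&f_0^+&f_1^-&f_1&f_1^+&f_2^-&f_2&\cdots&f_K&f_K^+&1
\end{array}
\]
(Listed points coincide only if $\ell_k=0$ for $k=0$ or $k=K$. In that case the
definition of $\Theta$ gives zero mass to the entries $z_k(\epsilon)$ and
$z_k(1-\epsilon)$.) Reading off the table, $\bth_F(t)=\bth$ for all
$t\in(\epsilon,1-\epsilon)$. Since $G\ge0$, Lemma~\ref{lem:average} gives
\[
\reg(\pi\mid\bm x)\ge\rho(F)\ge(1-2\epsilon)\,G(\bth).
\]
Let $\epsilon\to0$ and take the supremum over $\bth$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:bsaa}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:product}}]
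Write $\bar P_k=1-P_k$. By \eqref{eq:psi}, $\Psi_k(v)$ equals $(q-v)P_k(v)$ on
$[0,q]$ and $(v-q)\bar P_k(v)$ on $[q,1]$. It therefore suffices to show, for all
$0\le u<v\le1$, that
\begin{equation}\label{eq:products}
P_j(u)P_k(v)\le P_j(v)P_k(u),\qquad
\bar P_j(u)\bar P_k(v)\le\bar P_j(v)\bar P_k(u).
\end{equation}
If $r_k\le0$, then $P_k\equiv1$, and both hold because $P_j$ is nondecreasing.
Otherwise $r_j\ge r_k\ge1$. Then $P_k$ is the CDF of the $r_k$-th smallest of
$n-\sigma_k$ independent uniform variables, with density $p_k(s)$ proportional to
$s^{r_k-1}(1-s)^{n-\lceil qn\rceil}$, and likewise for $j$. Thus
$p_j(s)p_k(t)\le p_j(t)p_k(s)$ whenever $s\le t$. Integrating over
$(s,t)\in[0,u]\times[u,v]$ and over $(s,t)\in[u,v]\times[v,1]$ gives
\begin{align*}
P_j(u)\big(P_k(v)-P_k(u)\big)&\le\big(P_j(v)-P_j(u)\big)P_k(u),\\
\big(\bar P_j(u)-\bar P_j(v)\big)\bar P_k(v)
&\le\bar P_j(v)\big(\bar P_k(u)-\bar P_k(v)\big).
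\end{align*}
Cancelling the common term in each line yields \eqref{eq:products}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bsaa}}]
Here $G=\sum_k\ell_k\Psi_k(f_k^+)$. Every nondecreasing sequence $(f_k^+)$ in
$[0,1]$ yields a point of $\Theta$ with the same value: reset $f_0^+=0$ if
$\ell_0=0$ and $f_K^+=1$ if $\ell_K=0$, then take $f_k^-=f_{k-1}^+$ and
$f_k=f_k^+$. By Theorem~\ref{thm:main}, the worst-case regret is the supremum of
$G$ over all such sequences.

Suppose that two consecutive distinct values $u<v$ of the sequence lie both in
$[0,q]$ or both in $[q,1]$. Define the nonnegative functions
\[
L=\sum_{j:\,f_j^+=u}\ell_j\Psi_j,\qquad U=\sum_{k:\,f_k^+=v}\ell_k\Psi_k.
\]
Summing Lemma~\ref{lem:product} with weights $\ell_j\ell_k$ gives
$L(u)U(v)\le L(v)U(u)$. Hence $L(u)\le L(v)$ or $U(v)\le U(u)$. In the first case
raise the entries equal to $u$ up to $v$, and in the second lower the entries equal
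to $v$ down to $u$. The sequence stays nondecreasing, $G$ does not decrease, and
the number of distinct values drops.

When no such pair remains, the sequence is constant or has exactly two values, one
on each side of $q$. It then has the form in the theorem. Conversely, every
sequence of that form is nondecreasing.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:aware}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:comparison}}]
Fix $k$. The half-lines in \eqref{eq:bits} are nested, in an order that is the same
for all $z\in[x_k,x_{k+1})$. List those used by $g_k$ as
$H_1\subseteq\cdots\subseteq H_d$, and add $H_0=\emptyset$ and
$H_{d+1}=\mathbb R$. Let $u_b$ be the probability of $H_b$ under $F$. Then $u_0=0$,
$u_{d+1}=1$, and each other $u_b$ is one of $F(x_j^-)$, $F(x_j)$, or $F(z)$.

A demand falls in the cell $H_b\setminus H_{b-1}$ with probability $u_b-u_{b-1}$,
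and the index $b$ determines its indicators. Regard $g_k$ as a function of the $n$
cell indices. By independence,
\[
\Prob_F(A\le z)=\sum_{\bm b\in\{1,\ldots,d+1\}^n}g_k(\bm b)
\prod_{i=1}^n\big(u_{b_i}-u_{b_i-1}\big).
\]
Let $P_k$ be this polynomial truncated to $[0,1]$. Truncation preserves continuity
and changes nothing at arguments that come from a distribution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:km}}]
Fix $z\in[x_k,x_{k+1})$. Since $\KMF$ is nondecreasing and right-continuous, the
order is at most $z$ exactly when $\KMF(z)\ge q$. Let $N(y)$ count the sales that
are at most $y$, and let $C_j$ count the observations censored at $x_j$. By the
tie-breaking rule, the product in \eqref{eq:km} runs over the positions
\[
\{1,\ldots,N(z)\}\ \setminus\ \bigcup_{j=1}^k\{N(x_j)-C_j+1,\ldots,N(x_j)\}.
\]
A sale is at most $y$ exactly when its inventory or its demand is. So all these
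counts are functions of the indicators $\one\{D\le x_j\}$, $j\le k$, and
$\one\{D\le z\}$, and the functions are the same throughout $[x_k,x_{k+1})$.
Proposition~\ref{prop:comparison} gives the first assertion.

Now apply Theorem~\ref{thm:main}. Deleting $\bm f^-$ from a point of $\Theta$
leaves a chain as in the statement, with the same objective value. Conversely,
given such a chain, reset $f_0^+=0$ if $\ell_0=0$ and $f_K=f_K^+=1$ if $\ell_K=0$.
This affects only terms of weight zero. Taking $f_k^-=f_{k-1}^+$ then gives a point
of $\Theta$. The two suprema are therefore equal, and the one in the statement is
attained by continuity and compactness.
\end{proof}

\end{document}
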